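# An Elementary Proof of the Multiplication Rule for Generalized Gamma Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Gamma algebra of Liang, Hodgkinson and Mahoney predicts the tail of a random variable from the operations that built it. Its main theorem, the rule for independent products, was derived from Mellin transforms, asymptotics of the Fox $H$-function, and Breiman's lemma. We give a short proof that uses only calculus and dominated convergence. It works directly with densities, needs no boundedness or monotonicity, and yields the leading constants. It also shows that the printed rule needs two corrections: equal power laws produce a logarithmic factor, and the formula for two negative shape parameters describes the density at zero rather than at infinity. We prove the rule wherever it is true and give the correct asymptotics in every remaining case.

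## 1 Introduction

Inference algorithms for probabilistic programs work better when the tail of the target density is known in advance. Liang, Hodgkinson and Mahoney [10] compute it by attaching three tail parameters to each random variable and propagating them through the program. Their rules for sums and Lipschitz maps are quoted from the literature. The closure theorem that they prove is the rule for products [10, Proposition 2], which is our subject.

Existing proofs for a product of two light tails first confine the factors to a window that moves with the value of the product. They then apply an asymptotic theorem, either for special functions [10] or, after further subdivision, for Laplace integrals [1, 8].

Neither step is needed. On a logarithmic scale, the second derivative of the exponent in the product integral is bounded below on the *whole line*, so a single Gaussian bound controls the integrand. The only part to be removed is where one factor lies below a *fixed* constant, and there it is enough that a density has mass one.

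**Contributions.**

- We prove the multiplication rule from one inequality (Lemma 2), followed in each regime by one substitution and one use of dominated convergence.
- We determine exactly where the printed rule fails, and prove what holds there instead (Theorem 1).
- We show that allowing powers of $\log x$ restores closure under multiplication (Proposition 3).

## 2 The Multiplication Rule

We first recall the tail classes of [10].

**Definition 1.** Let $\nu,\rho\in\mathbb R$ and $\sigma>0$. Write $X\equiv(\nu,\sigma,\rho)$ if $|X|$ has a density satisfying, for some $c>0$,

$$
p_{|X|}(x)\sim c\,x^\nu e^{-\sigma x^\rho}\qquad\text{as }x\to\infty. \tag{1}
$$

The set of all such variables is $\mathcal G$, and the class $(\nu,\sigma,0)$ is written $\mathcal R_{|\nu|}$.

If $\rho\le0$, the exponential in (1) tends to a positive constant, which we absorb into $c$. Integrability then forces $\nu<-1$.

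Throughout, $X_1\equiv(\nu_1,\sigma_1,\rho_1)$ and $X_2\equiv(\nu_2,\sigma_2,\rho_2)$ are independent. The density $p_i$ of $|X_i|$ therefore satisfies

$$
p_i(x)\sim q_i(x):=\begin{cases}c_i\,x^{\nu_i}e^{-\sigma_ix^{\rho_i}}&\text{if }\rho_i>0,\\ c_i\,x^{\nu_i}&\text{if }\rho_i\le0,\end{cases}
$$

and $|X_1X_2|$ has density

$$
p(z)=\int_0^\infty p_1(x)\,p_2(z/x)\,\frac{dx}{x}. \tag{2}
$$

When $\rho_1\rho_2\ne0$, put

$$
\mu=\frac1{|\rho_1|}+\frac1{|\rho_2|},\qquad
\kappa=\frac{\nu_1}{|\rho_1|}+\frac{\nu_2}{|\rho_2|},\qquad
\sigma=\mu\prod_{i=1}^2(\sigma_i|\rho_i|)^{1/(\mu|\rho_i|)}.
$$

**Theorem 1.**

**(a)** *If $\rho_1,\rho_2>0$, then as $z\to\infty$,*

$$
p(z)\sim C\,z^{(\kappa-1/2)/\mu}\,e^{-\sigma z^{1/\mu}},\qquad
C=\sqrt{\frac{2\pi}{\rho_1+\rho_2}}\,\Big(\frac\sigma\mu\Big)^{\kappa-1/2}\prod_{i=1}^2\frac{c_i}{(\sigma_i\rho_i)^{\nu_i/\rho_i}}.
$$

**(b)** *If $\rho_1\le0$, and either $\rho_2>0$ or $\nu_2<\nu_1$, then as $z\to\infty$,*

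$$
p(z)\sim c_1\,\mathbb E\big[|X_2|^{-\nu_1-1}\big]\,z^{\nu_1},
$$

*and the expectation is finite and positive.*

**(c)** *If $\rho_1,\rho_2\le0$ and $\nu_1=\nu_2$, then as $z\to\infty$,*

$$
p(z)\sim c_1c_2\,z^{\nu_1}\log z.
$$

**(d)** *If $\rho_1,\rho_2<0$ and both factors satisfy (1) as $x\to0^+$ in place of $x\to\infty$, then for some $C'>0$, as $z\to0^+$,*

$$
p(z)\sim C'\,z^{(\kappa+1/2)/\mu}\,e^{-\sigma z^{-1/\mu}}.
$$

Up to exchanging the factors, parts (a)–(c) cover every pair in $\mathcal G$. The proof is in Appendix A. Table 1 compares the theorem with the four lines of the printed rule.

| Regime | Class stated in [10] | Status |
|---|---|---|
| $\rho_1,\rho_2>0$ | $\big(\frac{\kappa-1/2}{\mu},\sigma,\frac1\mu\big)$ | True, by (a). |
| $\rho_1\le0<\rho_2$ | $\mathcal R_{\lvert\nu_1\rvert}$ | True, by (b). |
| $\rho_1=\rho_2=0$ | $\mathcal R_{\min\{\lvert\nu_1\rvert,\lvert\nu_2\rvert\}}$ | True for $\nu_1\ne\nu_2$, by (b). For $\nu_1=\nu_2$, the index of regular variation is right, but (c) adds a factor $\log z$. |
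| $\rho_1,\rho_2<0$ | $\big(\frac{\kappa+1/2}{\mu},\sigma,-\frac1\mu\big)$ | True at zero, in the sense of (d). False in general at infinity, where (b) and (c) apply. |

*Table 1: The multiplication rule, line by line.*

The last line can be made exact. Order the factors so that $\nu_1\ge\nu_2$. By (b) and (c), the printed formula holds at infinity if and only if $\nu_1>\nu_2$ and $(\kappa+\frac12)/\mu=\nu_1$. This happens precisely when $\nu_1-\nu_2=|\rho_2|/2$.

## 3 Theoretical Examples

We check the constants on familiar distributions, and then show that both corrections are necessary. Let $Z_1,Z_2$ be independent standard normal variables.

**Example 1 (Light factors).** For two $\mathrm{Exp}(\lambda)$ variables, part (a) gives $p(z)\sim\sqrt\pi\,\lambda^{3/2}z^{-1/4}e^{-2\lambda\sqrt z}$. For $|Z_1Z_2|$, it gives $p(z)\sim\sqrt{2/(\pi z)}\,e^{-z}$. Both agree with the Bessel function computations in [10, Lemma 1].

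**Example 2 (Cauchy distribution).** The density of $1/|Z_1|$ is $\sqrt{2/\pi}\,x^{-2}e^{-1/(2x^2)}$, and $\mathbb E|Z_2|=\sqrt{2/\pi}$. For $|Z_2/Z_1|$, part (b) gives $p(z)\sim2/(\pi z^2)$. The exact density is $2/(\pi(1+z^2))$.

**Example 3 (Pareto factors).** Let $p_1(x)=p_2(x)=x^{-2}$ on $(1,\infty)$. Then (2) gives $p(z)=z^{-2}\log z$ for $z>1$. This is not of the form (1), so $\mathcal G$ itself is not closed under multiplication.

**Example 4 (Reciprocal normals).** Each $1/Z_i$ has class $(-2,\frac12,-2)$, and the printed rule predicts a density of order $z^{-3/2}e^{-1/z}$ for their product. By (d), this is correct as $z\to0^+$. At infinity, (c) gives $p(z)\sim(2/\pi)z^{-2}\log z$ instead. The exact density $(2/\pi)z^{-2}K_0(1/z)$ confirms both limits. In [10, Lemma 1], the large-argument expansion of $K_0$ is applied although the argument $1/z$ tends to zero.

## 4 Related Work

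**Products of light tails.** Arendarczyk and Dębicki [1, Lemma 2.1] proved the analogue of (a) for survival functions, using a parameter-dependent Laplace formula and a three-region estimate. Dębicki, Farkas and Hashorva [6] extended it to regularly varying prefactors.

The closest result for densities is due to Hashorva and Weng [8, Corollary 2.2]. They allow more general prefactors, but assume that one density is positive, bounded and ultimately decreasing. Their proof cuts the integral into five regions with moving endpoints and applies the Laplace approximation to the middle one. Our Lemma 2 resembles their estimate at one end of the integral. Using it at both ends removes the need for boundedness.

The proof in [10] uses a moving window to reduce to exact generalized Gamma laws, and then quotes the asymptotics of an $H$-function. Its truncation bound concerns probabilities, so a further argument is needed to reach densities.

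**Laplace's method for convolutions.** Our proof of (a) is a form of Laplace's method, centred at the same saddle point as in [1]. After taking logarithms, (a) belongs to the general convolution theory of Balkema, Klüppelberg and Resnick [3], which rests on convex conjugates and asymptotic normality of exponential families. For sums, Asmussen, Hashorva, Laub and Taimre [2, Theorem 3.1] already combine dominated convergence with a quadratic lower bound, valid on a moving window. The simplification here is that for products the bound is global, so the window and its subdivisions disappear.

**Products of power laws.** Part (b) is a density form of Breiman's lemma [5], close to Arandelović's theorem on Mellin convolutions (see [4, Chapter 4]). We use the standard dominated convergence argument for such results. For survival functions, regular variation at equal indices goes back to Embrechts and Goldie [7], and the logarithmic factor is also well known [9]. We claim no novelty for these phenomena.

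## 5 Conclusion

The multiplication rule follows from one bound on the bulk and three elementary substitutions. The corrected statement has two consequences for implementations of the algebra:

- At infinity, a class with $\rho<0$ should be multiplied as a power law. The printed formula for two such classes tracks behaviour near zero.
- Exact asymptotics for repeated products of power laws require one more parameter, the power of $\log x$.

We have not addressed the other operations of the algebra.

# Appendix

## A Proof of Theorem 1

### A.1 Removing the Bulk

Fix $A>1$ so large that on $[A,\infty)$, for $i=1,2$, we have $p_i\le2q_i$ and $y\mapsto yq_i(y)$ is decreasing. Let $r_i=p_i/q_i$ on $(A,\infty)$ and $r_i=0$ on $(0,A]$. Then

$$
0\le r_i\le2,\qquad r_i(x)\to1\quad\text{as }x\to\infty.
$$

**Lemma 2.** *For $z\ge A^2$, the range $x\le A$ contributes at most $2q_2(z/A)$ to (2). Moreover,*

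$$
p(z)=I(z)+O\big(q_1(z/A)+q_2(z/A)\big),\qquad
I(z):=\int_0^\infty (r_1q_1)(x)\,(r_2q_2)(z/x)\,\frac{dx}x. \tag{3}
$$

*Proof.* If $x\le A$, then $z/x\ge z/A\ge A$, so

$$
\frac{p_2(z/x)}{x}\le\frac2z\cdot\frac zx\,q_2(z/x)\le\frac2z\cdot\frac zA\,q_2(z/A)\le2q_2(z/A).
$$

Integrating against the probability density $p_1$ gives the first claim. By the symmetry $x\leftrightarrow z/x$, the range $x\ge z/A$ contributes at most $2q_1(z/A)$. The remaining range contributes exactly $I(z)$. ∎

### A.2 Two Light Tails: Part (a)

Put $t=\sigma z^{1/\mu}/\mu$ and $a_i=(t/(\sigma_i\rho_i))^{1/\rho_i}$, all of which tend to infinity with $z$. Then $\sigma_ia_i^{\rho_i}=t/\rho_i$, and $a_1a_2=z$ by the definition of $\sigma$. For all real $s$,

$$
q_1(a_1e^s)\,q_2(a_2e^{-s})=q_1(a_1)\,q_2(a_2)\,e^{(\nu_1-\nu_2)s-th(s)},
\qquad
h(s)=\frac{e^{\rho_1s}-1}{\rho_1}+\frac{e^{-\rho_2s}-1}{\rho_2}.
$$

We have $h(0)=h'(0)=0$. Since one of the two exponentials is always at least $1$,

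$$
h''(s)=\rho_1e^{\rho_1s}+\rho_2e^{-\rho_2s}\ge m:=\min\{\rho_1,\rho_2\}.
$$

Hence $h(s)\ge ms^2/2$ on all of $\mathbb R$. Substituting $x=a_1e^s$ with $s=u/\sqrt t$ in (3) gives

$$
\frac{\sqrt t\;I(z)}{q_1(a_1)\,q_2(a_2)}
=\int_{\mathbb R}r_1(a_1e^s)\,r_2(a_2e^{-s})\,e^{(\nu_1-\nu_2)s-th(s)}\,du.
$$

For $t\ge1$, the integrand is at most $4e^{|\nu_1-\nu_2||u|-mu^2/2}$, which is integrable. For fixed $u$, it tends to $e^{-h''(0)u^2/2}=e^{-(\rho_1+\rho_2)u^2/2}$. By dominated convergence,

$$
I(z)\sim\sqrt{\frac{2\pi}{(\rho_1+\rho_2)\,t}}\;c_1c_2\,a_1^{\nu_1}a_2^{\nu_2}\,e^{-\mu t}
=C\,z^{(\kappa-1/2)/\mu}e^{-\sigma z^{1/\mu}}.
$$

Since $\rho_i>1/\mu$, each error term $q_i(z/A)$ in (3) is $o(I(z))$. ∎

### A.3 One Dominant Power Law: Part (b)

Let $\alpha=-\nu_1-1>0$. Either hypothesis on $X_2$ gives $q_2(z/A)=o(z^{\nu_1})$ and $0<\mathbb E|X_2|^\alpha<\infty$. By Lemma 2, the range $x\le A$ contributes $o(z^{\nu_1})$ to (2). After the substitution $y=z/x$, the range $x>A$ contributes

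$$
c_1z^{\nu_1}\int_0^\infty r_1(z/y)\,y^\alpha p_2(y)\,dy.
$$

The integrand is dominated by $2y^\alpha p_2(y)$, so the integral tends to $\mathbb E|X_2|^\alpha$. ∎

### A.4 Equal Power Laws: Part (c)

Here $q_1(x)q_2(z/x)=c_1c_2z^{\nu_1}$ does not depend on $x$, and the error in (3) is $O(z^{\nu_1})$. Substituting $x=z^u$ gives

$$
I(z)=c_1c_2\,z^{\nu_1}\log z\int_0^1r_1(z^u)\,r_2(z^{1-u})\,du.
$$

The integrand is at most $4$ and tends to $1$ for $0<u<1$, so the integral tends to $1$. ∎

### A.5 Reciprocals: Part (d)

The density of $1/|X_i|$ is $x^{-2}p_i(1/x)$, so the hypothesis says that $1/X_i\equiv(-\nu_i-2,\sigma_i,|\rho_i|)$. Passing to these parameters leaves $\mu$ and $\sigma$ unchanged, and replaces $\kappa$ by $-\kappa-2\mu$. Part (a), applied to $1/X_1$ and $1/X_2$, gives

$$
w^{-2}p(1/w)\sim C'\,w^{-2-(\kappa+1/2)/\mu}\,e^{-\sigma w^{1/\mu}}\qquad\text{as }w\to\infty.
$$

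Setting $w=1/z$ completes the proof of Theorem 1. ∎

## B Restoring Closure

The following supplement is not needed for Theorem 1.

**Proposition 3.** *Enlarge $\mathcal G$ by all $X$ with $p_{|X|}(x)\sim c\,x^\nu(\log x)^k$, where $c>0$, $\nu<-1$ and $k\in\{0,1,2,\dots\}$. The enlarged class is closed under independent products.*

*Proof.* For each power-law factor, take $q_i(x)=c_ix^{\nu_i}(\log x)^{k_i}$. The function $yq_i(y)$ is still eventually decreasing, so Lemma 2 holds. The case of two light tails is unchanged.

In Section A.3, take out the factor $q_1(z)$ in place of $c_1z^{\nu_1}$. The integrand gains the factor $(\log(z/y)/\log z)^{k_1}$, which tends to $1$. For $z\ge e$ and $z/y>A$, this factor is at most $(1+|\log y|)^{k_1}$. That bound is integrable against $y^\alpha p_2(y)$: near zero because $\alpha>0$, and at infinity because $\rho_2>0$ or $\nu_2<\nu_1$. Hence $p(z)\sim\mathbb E|X_2|^\alpha\,q_1(z)$.

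In Section A.4, the integrand gains the factor $(\log z)^{k_1+k_2}u^{k_1}(1-u)^{k_2}$, and the error in (3) is $O\big(z^{\nu_1}(\log z)^{\max\{k_1,k_2\}}\big)$. Hence

$$
p(z)\sim c_1c_2\,\frac{k_1!\,k_2!}{(k_1+k_2+1)!}\,z^{\nu_1}(\log z)^{k_1+k_2+1}.
$$

In each case the product lies in the enlarged class. ∎
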